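# An Abel–Ruffini theorem for regular conditional independence models on large state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimate in a Bayesian network model is a product of powers of marginal tables, with exponents given by the *standard imset*. We prove a converse that covers all classical closed forms. Consider the strictly positive distributions of $n$ discrete variables, each with at least $5\cdot4^n$ states, that satisfy a given list of conditional independence statements. Assume that the estimate is always unique, or that the model is a connected manifold. If the estimator can be expressed by radicals, exponentials, logarithms and integrals, then the model is a Bayesian network model. The same holds if the estimate for each single table of positive counts is expressible by radicals. With at least $m\cdot4^n$ states, $m\geqslant5$, the Galois group of the estimator of every other such model has the symmetric group $S_m$ as a subquotient.

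*Keywords:* Bayesian network structure; Conditional independence; Standard imset; Maximum likelihood; Galois group

## 1. Introduction

This paper is motivated by the algebraic approach to structure learning. Studený and Vomlel [15] represent a Bayesian network structure by its standard imset, and show how to recover the essential graph from it. The representation is useful because the usual quality criteria are affine functions of the imset. For the maximized log-likelihood, and so for AIC and BIC, this comes from an explicit formula for the maximum likelihood estimate (MLE).

Imsets describe many more conditional independence (CI) structures than acyclic directed graphs do. One would like to score these structures explicitly too, perhaps by more complicated formulas. Our topic is whether that is possible.

For undirected graphs, Geiger, Meek and Sturmfels [7] proved that the MLE is a rational function only in the decomposable case. They also gave data for the binary four-cycle whose MLE is not expressible by radicals. Huh [10] and Duarte, Marigliano and Sturmfels [4] described all discrete models with a rational MLE in terms of Horn matrices. That description does not say which CI models occur, and it does not apply once a formula contains a square root.

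We treat arbitrary lists of CI statements about $n$ variables, under two assumptions. The first is that every variable has at least $5\cdot4^n$ states. The second is that the model of strictly positive distributions is *regular*, which holds if the MLE is always unique or if the model is a connected manifold. We show that either the model is a Bayesian network model, or the Galois group of its MLE is not solvable. In the second case there is no closed form, even if the formula may change from one table of counts to another. In the first case the standard imset can be read from the list, and the algorithm of [15] gives the essential graph.

The proof cuts a table into slices, one for each state of a chosen variable. The slices interact through a number of parameters that does not grow with the number of states. Unless this interaction has a very simple form, complex weights on the slices produce many critical points of the likelihood, and these can be permuted at will. This step adapts the method of Harris [8] for proving multiple transitivity. If the interaction is simple for every variable, the MLE is a product of marginal tables, and a reduction like that in [15] shows that its exponents come from a standard imset.

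Section 2 recalls the notions we need. Section 3 describes a CI model near the product distributions. Section 4 contains the lemmas behind the theorems, which are proved in Section 5. The assumptions are discussed in Section 6. The longer proofs are in the Appendix.

## 2. Basic concepts

### 2.1. Tables and models

Let $N$ be a set of $n\geqslant2$ variables. A *state space* is a product $X=\prod_{i\in N}X_i$ with $X_i=\{0,\dots,r_i-1\}$ and $r_i\geqslant2$. A *table* is a strictly positive function $d$ on $X$. Its marginal for $S\subseteq N$ is $d_S$, and its total is $|d|=d_\emptyset$. The symbol $e$ denotes a table of ones. A *product table* is a product of functions of single variables. Products, quotients and logarithms of tables are taken entrywise.

Let $\mathcal L$ be a list of statements $i\perp\!\!\!\perp j\,|\,C$, where $i,j\in N$ are distinct and $C\subseteq N\setminus\{i,j\}$. Every CI statement about disjoint sets of variables is equivalent to such a list. The *model* $M=M_{\mathcal L}(X)$ consists of the tables $p$ for which $p/|p|$ satisfies $\mathcal L$. It is a cone, it is closed in the set of tables, and it is invariant under permutations of the states of each variable. Put

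$$F(d)=\max_{p\in M}\ \bigl(\langle d,\log p\rangle-|p|\bigr).$$

Maximizers exist and have total $|d|$. After division by $|d|$ they are exactly the multinomial MLEs, so we call them MLEs as well. The function $F$ is convex. If the MLE at $d$ is unique, we denote it by $\Phi(d)$. Then $F$ is differentiable at $d$, and

$$\nabla F(d)=\log\Phi(d),\qquad F(d)=\langle d,\log\Phi(d)\rangle-|d|.\tag{1}$$

We call $M$ *regular* if at least one of the following holds:

- **(R1)** every table has a unique MLE;
- **(R2)** $M$ is a $C^1$ submanifold of constant dimension that is connected or has an irreducible Zariski closure.

Condition (R2) covers the models of undirected graphs, of chain graphs in the Lauritzen–Wermuth–Frydenberg interpretation, and of acyclic directed mixed graphs [3,6,13].

### 2.2. Bayesian networks and standard imsets

An *imset* is an integer-valued function on the subsets of $N$, and $\delta_A$ is the imset that is $1$ at $A$ and $0$ elsewhere. The *standard imset* of an acyclic directed graph $G$ is

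$$u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\bigl(\delta_{pa(i)}-\delta_{\{i\}\cup pa(i)}\bigr).$$

It determines $G$ up to Markov equivalence [15, Lemma 2.4].

The tables that factorize according to $G$ form the *Bayesian network model* $M_G(X)$. This is the CI model of the d-separations of $G$. It is a connected analytic manifold of dimension $1+\sum_i(r_i-1)\prod_{j\in pa(i)}r_j$. Its MLE is unique and equals

$$\Phi_G(d)(x)=d(x)\prod_{S\subseteq N}d_S(x_S)^{-u_G(S)};\tag{2}$$

see [13]. We also use the completeness of d-separation [14]: a CI statement valid for all positive binary distributions that factorize according to $G$ is a d-separation of $G$.

### 2.3. Closed forms and Galois groups

A holomorphic germ is *Liouvillian* if it lies in the last field of a tower $\mathbb C(d)=K_0\subseteq\dots\subseteq K_l$ of fields of meromorphic germs of the following kind. Each step is $K_{j+1}=K_j(g)$, where $K_j$ contains either all partial derivatives $\partial g$ or all quotients $\partial g/g$. This allows radicals, exponentials, logarithms and integration, nested to any depth.

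We say that $F$ *has a closed form* if its germs at a dense set of tables are Liouvillian. Different formulas may thus be used in different regions. By (1), it is equivalent to require this of $\Phi$.

A holomorphic germ $\varphi$ on an affine space, possibly vector-valued, is *algebraic* if its components are algebraic over the field of rational functions. Algebraic germs are closed under composition, differentiation and the implicit function theorem. We write $\mathrm{Gal}(\varphi)$ for the Galois group of the normal closure of the extension generated by $\varphi$. It is also the group of permutations of the branches of $\varphi$ induced by continuation along loops.

A group *involves* another if the latter is isomorphic to a quotient of one of its subgroups. This relation is transitive. The next lemma is classical (cf. [11]); a proof is in Section A.1.

**Lemma 2.1.** *Let $\varphi$ be an algebraic germ.*

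1. *$\mathrm{Gal}(\varphi)$ involves $\mathrm{Gal}(\psi)$ if the components of $\psi$ are rational functions of the coordinates and of $\varphi$.*
2. *The same holds if $\psi$ is the restriction of $\varphi$ to an affine subspace through the base point.*
3. *If $\varphi$ is Liouvillian, then $\mathrm{Gal}(\varphi)$ is solvable.*

## 3. Local characteristics

### 3.1. The imset of a list

Let $\mathcal N$ be the class of sets $S$ such that $\{i,j\}\subseteq S\subseteq\{i,j\}\cup C$ for some statement $i\perp\!\!\!\perp j\,|\,C$ in $\mathcal L$. By Möbius inversion there is a unique imset $c$ with

$$\sum_{S\supseteq A}c(S)=\begin{cases}0&\text{if }A\in\mathcal N,\\1&\text{otherwise.}\end{cases}\tag{3}$$

We put $u_{\mathcal L}=\delta_N-c$. The right-hand side of (3) plays the role of the characteristic imset of [9].

Let $q$ be a product table, and let $E_q$ denote expectation under $q/|q|$. Let $V_A(q)$ be spanned by the functions $\prod_{i\in A}f_i(x_i)$ with all $E_qf_i=0$. These spaces form an orthogonal decomposition of $\mathbb R^X$ with respect to $q$. Put

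$$T_q=\bigoplus_{A\notin\mathcal N}V_A(q).$$

The operator $E_q[\,\cdot\,|x_S]$ is the identity on $V_A(q)$ if $A\subseteq S$, and zero otherwise. So the orthogonal projection onto $T_q$ is

$$\Pi_q=\sum_Sc(S)\,E_q[\,\cdot\,|x_S].\tag{4}$$

### 3.2. Equations near a product table

We use marginal log-linear parameters as in [2], and linearize at independence as in [5]. For $S\subseteq W$ and a configuration $x_S$ with no zero coordinate, put

$$\omega_{S,W}(p;x_S)=\prod_{B\subseteq S}p_W(x_B,0_{W\setminus B})^{(-1)^{|S\setminus B|}}.$$

A *selection* assigns to each $S\in\mathcal N$ a set $W(S)=\{i,j\}\cup C$, taken from a statement that puts $S$ in $\mathcal N$. For every selection, all $p\in M$ satisfy

$$\omega_{S,W(S)}(p;x_S)=1\qquad\text{for all }S\in\mathcal N\text{ and all such }x_S.\tag{5}$$

We say that $M$ is *full at* $q$ if, for every $h\in T_q$, it contains tables $q(1+\varepsilon h)+o(\varepsilon)$ as $\varepsilon\to0^+$.

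**Lemma 3.1.** *Let $M$ be full at a product table $q$. For every selection, the equations (5) have independent differentials at $q$ and define $M$ near $q$. There $M$ is a manifold of dimension $\dim T_q$. Near $q$ the MLE is unique, analytic and algebraic over $\mathbb Q(d)$, and*

$$\Phi\bigl(q(1+\varepsilon h)\bigr)=q(1+\varepsilon\Pi_qh)+O(\varepsilon^2)\qquad\text{for }h\in\mathbb R^X.\tag{6}$$

The first part of the next lemma is an instance of the principle that unique projections force convexity; see [1].

**Lemma 3.2.**

1. *Assume (R1). Every weighted geometric mean of finitely many probability distributions in $M$ is bounded above, entrywise, by a probability distribution in $M$.*
2. *A regular model is full at every product table.*

Both lemmas are proved in Section A.2. For a regular model, they show that $\Phi$ is analytic on a connected neighborhood of the set of product tables. Its germs there have the same Galois group, which we denote by $\mathrm{Gal}(\Phi)$.

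**Lemma 3.3.** *Let $M_{\mathcal L}(X)$ be regular, and let $X'$ be a state space with $r_i'\leqslant r_i$ for all $i$. Then $M_{\mathcal L}(X')$ is full at $e$, and $\mathrm{Gal}(\Phi)$ involves the Galois group of its MLE $\Phi'$ at $e$.*

**Proof.** Choose surjections $\pi_i:X_i\to X_i'$ and let $\pi$ be their product. Define $(\sigma d)(x)=d(\pi x)/|\pi^{-1}(\pi x)|$. The tables $\sigma d$ are exactly those invariant under permutations of states within the fibers of the $\pi_i$. A table $p$ satisfies $\mathcal L$ iff $\sigma p$ does. Replacing $(d,p)$ by $(\sigma d,\sigma p)$ changes the log-likelihood by a term independent of $p$.

The table $q=\sigma e$ is a product table. For $d$ near $e$, the MLE at $\sigma d$ is therefore unique, and hence invariant. Thus $\Phi(\sigma d)=\sigma\Phi'(d)$, and Lemma 2.1 gives the claim about groups. If $h\in T_e$, then $h\circ\pi\in T_q$. So (6) gives $\Phi'(e+\varepsilon h)=e+\varepsilon h+O(\varepsilon^2)$, which proves fullness. □

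## 4. Theoretical basis for the characterization

Fix $i\in N$. Let $X^{i,r}$ be the state space in which $i$ has $r$ states and all other variables are binary, and put $Y=\{0,1\}^{N\setminus\{i\}}$. A table $d$ on $X^{i,r}$ consists of *slices* $d^0,\dots,d^{r-1}\in\mathbb R^Y$. Their sum is denoted by $d^+$.

The first lemma says that a fitted slice depends on the other data only through a bounded number of parameters.

**Lemma 4.1.** *Let $M_{\mathcal L}(X^{i,r})$ be full at $e$. There are algebraic germs $\theta(d)\in\mathbb C^k$ at $e$, with $k\leqslant2^n$, and $\Psi(v;\theta)\in\mathbb C^Y$ at $(e,\theta(e))$, such that*

$$\Phi^a(d)=\Psi\bigl(d^a;\theta(d)\bigr)\qquad\text{for all states }a,$$

$$\Psi(tv;\theta)=t\,\Psi(v;\theta),\qquad\nabla_v\langle v,\log\Psi(v;\theta)\rangle=e+\log\Psi(v;\theta).\tag{7}$$

The proof is in Section A.3.

We call $F$ *additive in* $i$ if, near $e$, it has the form

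$$F(d)=\sum_af(d^a)+g(d^+)$$

with analytic $f$ and $g$. By (2), every Bayesian network model has this property. The main step of the paper is the following dichotomy.

**Lemma 4.2.** *Let $m\geqslant5$ and $r\geqslant m\cdot4^n$, and let $M_{\mathcal L}(X^{i,r})$ be full at $e$. Then $F$ is additive in $i$, or the Galois group of $\Phi$ at $e$ involves $S_m$.*

The proof is in Sections A.4 and A.5. Additivity in all variables at once leaves only one possible estimator.

**Lemma 4.3.** *Let all variables be binary. If $M$ is full at $e$ and $F$ is additive in every variable, then near $e$*

$$\Phi(d)(x)=\prod_{S\subseteq N}d_S(x_S)^{c(S)}.$$

**Proof.** Identify the linear forms on $\mathbb R^X$ with $\bigotimes_{i\in N}\mathbb R^2$. The $3^n$ forms $l(d)=d_S(x_S)$ are the tensor products of the vectors $(1,0)$, $(0,1)$ and $(1,1)$. For $k=2,3$, the $k$-th tensor powers of these three vectors are linearly independent. Let $U_k$ be their span.

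The $k$-th derivative of $F$ at a point belongs to $\bigotimes_{i\in N}(\mathbb R^2)^{\otimes k}$. Additivity in $i$ allows the $i$-th factor to be replaced by $U_k$. So the derivative belongs to $\bigotimes_iU_k$, which has the basis $\{l^{\otimes k}\}$. Write

$$F''=\sum_l\alpha_l\,l^{\otimes2},\qquad F'''=\sum_l\beta_l\,l^{\otimes3}.$$

Differentiating the first identity and comparing gives $\nabla\alpha_l=\beta_l\,l$. Hence $\alpha_l$ is a function of $l(d)$. Since $\Phi$ is homogeneous of degree one, $\alpha_l$ is homogeneous of degree $-1$. Therefore $\alpha_l=c_l/l(d)$ with a constant $c_l$.

By (1) and (6), $F''(e)=\Pi_e$. The operator $E_e[\,\cdot\,|x_S]$ is the sum of $l^{\otimes2}/l(e)$ over the forms $l$ belonging to $S$. So (4) gives $c_l=c(S)$ for these forms, and the formula holds up to a constant factor in each cell. At $d=e$ the product equals $2^{\sum_Sc(S)(n-|S|)}$. This is $1$ by (3), because $\mathcal N$ contains no set with fewer than two elements. As $\Phi(e)=e$, all the factors are $1$. □

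**Lemma 4.4.** *Let $c$ be an imset with $\sum_{S\ni i}c(S)=1$ for every $i$. Suppose that*

$$\sum_x\prod_Sd_S(x_S)^{c(S)}=d_\emptyset\tag{8}$$

*as rational functions of a binary table $d$. Then $\delta_N-c$ is a standard imset.*

**Proof.** We show by induction on $|N|$ that $c=\delta_\emptyset+\sum_i(\delta_{\{i\}\cup pa(i)}-\delta_{pa(i)})$ for an acyclic directed graph. For $N=\emptyset$ this is immediate from (8).

Let $N\neq\emptyset$. We claim that some variable lies in no set $S$ with $c(S)<0$. Suppose the opposite. The numbers $z_B=d_B(0_B)$, $B\subseteq N$, are linear coordinates of $d$. Substitute $z_B=\gamma_B\varepsilon^{|B|}$ if $c(B)<0$, and $z_B=\gamma_B$ otherwise, where $\varepsilon$ and the $\gamma_B$ are independent indeterminates.

Let $D$ be the set of non-zero coordinates of a cell $x$. Then $d_S(x_S)$ is a signed sum of the $z_B$ with $S\setminus D\subseteq B\subseteq S$. Its order in $\varepsilon$ is $0$ if $c(S)>0$, and it is always at most $|S\setminus D|$. So the term of $x$ in (8) has order at least

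$$\sum_{S:\,c(S)<0}c(S)\,|S\setminus D|,$$

with equality for $D=\emptyset$. By our supposition, the term with $D=\emptyset$ has negative order, strictly below the order of every other term. But $d_\emptyset$ has order $0$. This contradiction proves the claim.

A variable $i$ as in the claim lies in exactly one set $T$ with $c(T)\neq0$, and $c(T)=1$. Summing over $x_i$ in (8) shows that $c-\delta_T+\delta_{T\setminus\{i\}}$ satisfies the hypotheses over $N\setminus\{i\}$. Take the graph given by induction, and add $i$ as a terminal node with parent set $T\setminus\{i\}$. □

The last step is a one-variable version of the reduction in [15, Lemma 6.3].

## 5. Characterization theorems

**Theorem 1.** *Let $m\geqslant5$, let every variable have at least $m\cdot4^n$ states, and let $M=M_{\mathcal L}(X)$ be regular. Then exactly one of the following holds.*

- **(a)** *$M=M_G(X)$ for an acyclic directed graph $G$ with $u_G=u_{\mathcal L}$.*
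- **(b)** *$\mathrm{Gal}(\Phi)$ involves $S_m$.*

*In case (b), some table of positive integers has a unique MLE whose entries generate a number field with the following property: the Galois group of its normal closure involves $S_m$.*

**Proof.** In case (a) the group is trivial by (2), so the cases exclude each other. Assume that (b) fails.

*I. The binary model.* Put $r=m\cdot4^n$. By Lemmas 3.3 and 4.2, the function $F$ on $X^{i,r}$ is additive in $i$, for every $i$.

Given a binary table near $e$, form a table on $X^{i,r}$ by repeating each of its two $i$-slices $r/2$ times. The MLE of the new table is unique, so by symmetry it has the same repetitions. The value of $F$ is therefore multiplied by $r/2$. It follows that the binary $F$ is additive in every variable.

The binary model is full at $e$ by Lemma 3.3, so Lemma 4.3 applies. The equality $|\Phi(d)|=|d|$ gives (8). By Lemma 4.4, $u_{\mathcal L}=u_G$ for some $G$, and the binary MLE equals $\Phi_G$ near $e$.

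*II. Return to $X$.* By Step I, the list $\mathcal L$ holds on an open part of the binary model of $G$. By analyticity it holds on all of that model. Hence $\mathcal L$ consists of d-separations of $G$, and $M_G(X)\subseteq M$.

By (3), a non-empty set $A$ lies outside $\mathcal N$ iff $i\in A\subseteq\{i\}\cup pa(i)$ for some $i$, and this $i$ is then unique. Thus $\dim T_e=\dim M_G(X)$ on $X$. By Lemma 3.1, $M$ and $M_G(X)$ coincide near $e$.

*III. Global equality.* Assume (R2). Then $M_G(X)$ is both open and closed in $M$, which settles the connected case. In the irreducible case the two models have the same Zariski closure. So $M$ satisfies the polynomial equations of $M_G(X)$, and again they are equal.

Assume (R1). Take a maximal minor $J$ of the Jacobian of (5) with $J(e)\neq0$. Let $|d|=1$, put $p=\Phi_G(d)$, and suppose $J(p)\neq0$. Near $p$, the model $M$ lies between two manifolds of equal dimension, namely $M_G(X)$ and the solution set of (5). So $p$ is a local maximizer of the likelihood on $M$.

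Let $p'\in M$ be a probability distribution. Lemma 3.2 gives probability distributions $p_t\in M$ with $p_t\geqslant p^{1-t}(p')^t$, and necessarily $p_t\to p$ as $t\to0^+$. For small $t>0$,

$$\langle d,\log p\rangle\geqslant\langle d,\log p_t\rangle\geqslant(1-t)\langle d,\log p\rangle+t\langle d,\log p'\rangle.$$

Hence $p$ is a global maximizer, that is, $\Phi(d)=\Phi_G(d)$. The rational function $J\circ\Phi_G$ is homogeneous and non-zero, so this equality holds on a dense set. It then holds everywhere by continuity. The images of $\Phi$ and $\Phi_G$ are $M$ and $M_G(X)$, which proves (a).

*IV. Integer tables.* Assume (b). Choose an integer linear combination $\gamma$ of the entries of $\Phi$ that generates $\mathbb Q(d,\Phi)$ over $\mathbb Q(d)$. The Galois group of its minimal polynomial involves $\mathrm{Gal}(\Phi)$. By Hilbert's irreducibility theorem [12, Chapter 9], the rational points at which this polynomial stays irreducible and keeps its group are dense in the real topology. Take such a point near $e$ and clear denominators. □

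**Theorem 2.** *Let every variable have at least $5\cdot4^n$ states, and let $M_{\mathcal L}(X)$ be regular. The following conditions are equivalent.*

1. *$M_{\mathcal L}(X)$ is a Bayesian network model.*
2. *The maximized log-likelihood, or equivalently the MLE, has a closed form.*
3. *Every table of positive integers has an MLE whose entries are expressible by radicals over $\mathbb Q$.*

*If they hold, $u_{\mathcal L}$ is the standard imset of the model.*

**Proof.** Condition 1 implies the others by (2). Each of the three conditions rules out case (b) of Theorem 1 for $m=5$, because a solvable group cannot involve $S_5$. For condition 2 use Lemma 2.1. For condition 3 use the last assertion of Theorem 1. □

The result can also be stated for CI structures, without reference to a particular state space.

**Corollary 5.1.** *For a list $\mathcal L$, the following conditions are equivalent.*

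1. *There is an acyclic directed graph $G$ with $M_{\mathcal L}(X)=M_G(X)$ for all state spaces $X$.*
2. *On every state space, every table has a unique MLE, and for integer tables it is expressible by radicals.*

**Proof.** Condition 1 implies condition 2 by (2). Conversely, Theorem 2 gives a graph for each large state space. All these graphs have the standard imset $u_{\mathcal L}$, so they are Markov equivalent. The map $\sigma$ from Lemma 3.3 preserves and reflects CI statements, and so carries the equality to smaller state spaces. □

**Example 1.** Let $N=\{1,2,3\}$ and $\mathcal L=\{1\perp\!\!\!\perp2,\ 1\perp\!\!\!\perp3\}$. The statements leave $p(x_1)$ free and impose linear conditions on $p(x_2,x_3|x_1)$. So (R1) holds by strict concavity. Here

$$u_{\mathcal L}=\delta_{\{1,2\}}+\delta_{\{1,3\}}-2\delta_{\{1\}}-\delta_{\{2\}}-\delta_{\{3\}}+2\delta_\emptyset.$$

The sets with a non-zero value have no largest member, so this imset is not standard [15, Corollary 5.1]. With at least $320$ states per variable, the MLE has no closed form, although it solves a convex problem.

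## 6. Remarks on the assumptions

**Remark 1.** The two assumptions of Theorem 2 cannot both be dropped. If variable $3$ is binary, the statements $1\perp\!\!\!\perp2$ and $1\perp\!\!\!\perp2\,|\,3$ define the union of the models $1\perp\!\!\!\perp\{2,3\}$ and $2\perp\!\!\!\perp\{1,3\}$. This union is not a Bayesian network model, but its MLE is piecewise rational. We do not know whether either assumption can be dropped alone.

**Remark 2.** The bound $m\cdot4^n$ comes from counting derivatives in Section A.5, and we do not claim that it is sharp. It also gives a gap in algebraic degree. On a regular model with at least $r\geqslant5\cdot4^n$ states per variable, $\Phi$ is either rational or of degree at least $\lfloor r/4^n\rfloor$.

## 7. Conclusions

Among regular CI models on large state spaces, the product formula of a standard imset is the only closed form that an MLE can have. The procedures of [15] therefore have a use beyond graphs. If their test rejects $u_{\mathcal L}$ for such a model, then its AIC and BIC have no closed form. If a closed form exists, their reconstruction algorithm applied to $u_{\mathcal L}$ returns the essential graph of the model.

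Two questions remain open: whether a number of states independent of $n$ suffices, and what happens for models that are not regular.

## Appendix A

### A.1. Proof of Lemma 2.1

Part 1 is the Galois correspondence.

For part 2 it suffices to treat a hyperplane. The order of vanishing along it is a valuation of $\mathbb C(d,\varphi)$, which we extend to the normal closure. The residue field of that closure is a Galois extension of the function field of the hyperplane, and it contains $\psi$. Its group is a quotient of the decomposition group of the valuation.

For part 3, let $A_j$ consist of the elements of $K_j$ that are algebraic over $K_0$. If $g$ is transcendental over $K_j$, then $A_{j+1}=A_j$. Suppose instead that $g$ has finite degree $k$ over $K_j$.

- If all $\partial g$ lie in $K_j$, then $kg-\mathrm{Trace}(g)$ has zero derivatives. So $g\in K_j$.
- If all $\partial g/g$ lie in $K_j$, then $g^k/\mathrm{Norm}(g)$ has zero derivatives. So $K_{j+1}/K_j$ is cyclic. Its group preserves $A_{j+1}$, with fixed field $A_j$.

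Thus $A_l$ is reached by a tower of cyclic extensions, and its normal closure has a solvable group. □

### A.2. Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** The derivative of $\log\omega_{S,W}$ at $q$ in the direction $qh$ is

$$\sum_{B\subseteq S}(-1)^{|S\setminus B|}\,E_q[h|x_W](x_B,0_{W\setminus B}).$$

For $h\in V_A(q)$ it vanishes unless $S\subseteq A\subseteq W$. For $A=S$ it maps $V_S(q)$ bijectively onto the functions of the configurations $x_S$ with no zero coordinate. The Jacobian of (5) is therefore block triangular and of full rank. All sets between $S$ and $W(S)$ belong to $\mathcal N$, so its kernel is $qT_q$.

Near $q$, the equations (5) thus define an analytic manifold $\widetilde M\supseteq M$, which is a graph over its tangent space. Restrict a defining polynomial of $M$ to $\widetilde M$, and expand it in the coordinate $h\in T_q$. If the expansion were non-zero, fullness would force its lowest homogeneous part to vanish on all of $T_q$. This is impossible, so $M=\widetilde M$ near $q$.

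For $d=q$, the unique maximizer among all tables is $q$, and the Hessian there is negative definite. The log-likelihood tends to $-\infty$ at the boundary and at infinity, uniformly for $d$ near $q$. So for such $d$ all maximizers on $M$ are near $q$. The implicit function theorem gives uniqueness and analyticity.

With $d=q(1+\varepsilon h)$ and $p=q(1+\varepsilon h')$, the log-likelihood equals $-\tfrac12\varepsilon^2|q|\,E_q(h-h')^2+O(\varepsilon^3)$, up to terms free of $p$. This gives (6). Finally, the graph of $\Phi$ near $q$ lies in the set of non-degenerate solutions of the Lagrange equations. These have rational coefficients, so $\Phi$ is algebraic over $\mathbb Q(d)$. □

**Proof of Lemma 3.2.** For part 1, let $z$ be the logarithm of the geometric mean. Then $F(d)+1\geqslant\langle d,z\rangle$ whenever $|d|=1$. For $\varepsilon>0$, the function

$$F(d)-\langle d,z\rangle-\varepsilon\sum_x\log d(x)$$

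therefore attains a minimum on the open simplex. At the minimum, $\log\Phi(d)-z-\varepsilon/d$ is a constant $\lambda$. Averaging with weights $d$ gives

$$\lambda=F(d)+1-\langle d,z\rangle-\varepsilon|X|\geqslant-\varepsilon|X|.$$

So $\log\Phi(d)\geqslant z-\varepsilon|X|$. A limit point of $\Phi(d)$ as $\varepsilon\to0$ is the required distribution.

For part 2, let $h\in V_A(q)$ with $A\notin\mathcal N$. We check that $q(1+\varepsilon h)\in M$ for small $\varepsilon$. Take a statement $i\perp\!\!\!\perp j\,|\,C$ in $\mathcal L$ and put $W=\{i,j\}\cup C$. If $A\not\subseteq W$, the marginal on $W$ is $q_W$. Otherwise it is $q_W(1+\varepsilon h)$, and $h$ is free of $x_i$ or of $x_j$. The statement holds in both cases.

Under (R2), the tangent space of $M$ at $q$ therefore contains $qT_q$, and $M$ is full at $q$.

Under (R1), we may assume $|q|=1$ and $E_qh=0$, since $M$ is a cone. Write $h\in T_q$ as a sum of $k$ components $h_A$. The geometric mean of the distributions $q(1+k\varepsilon h_A)\in M$ is $q(1+\varepsilon h)+O(\varepsilon^2)$, and its total is $1-O(\varepsilon^2)$. The distribution given by part 1 differs from it by $O(\varepsilon^2)$. □

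### A.3. Proof of Lemma 4.1

Choose the selection as follows. If $B\in\mathcal N$, $i\notin B$, and $W(B)$ can be chosen to contain $i$, then do so and put $W(B\cup\{i\})=W(B)$. The other choices are arbitrary.

For a table $y$ on $Y$, let $\xi(y)$ have the components

$$\xi_B(y)=\omega_{B,\,W(B\cup\{i\})\setminus\{i\}}(y),\qquad i\notin B,\quad B\cup\{i\}\in\mathcal N.$$

The sets $B$ are non-empty, so $\xi$ has fewer than $2^{n-1}$ components and is homogeneous of degree zero. It is a submersion at $e$, by the triangularity in Section A.2.

Each of the equations (5) is now of one of three kinds:

- $\xi_B(p^a)=\xi_B(p^0)$;
- $\xi_B(p^0)=1$;
- an equation in $p^+$ alone.

By Lemma 3.1, the Lagrange multipliers at $p=\Phi(d)$ are unique. They are algebraic germs in $d$, and they vanish at $d=e$. The equations of the third kind and the term $-|p|$ contribute the same vector, say $-\mu$, to the gradient in every slice. Put $\beta=\xi(p^0)$ and $\theta=(\beta,\mu)$. Then each $p^a$ is a critical point of

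$$y\mapsto\langle v,\log y\rangle-\langle\mu,y\rangle\quad\text{on }\{y:\xi(y)=\beta\},\qquad\text{where }v=d^a.$$

For $v=\mu=e$ and $\beta=\xi(e)$, the point $y=e$ is a non-degenerate critical point. Let $\Psi(v;\theta)$ be the nearby critical point given by the implicit function theorem.

The constraint set is a cone. Hence $\Psi$ is homogeneous of degree one in $v$, and $\langle\mu,\Psi\rangle=|v|$. The critical value is thus $\langle v,\log\Psi\rangle-|v|$. Its gradient in $v$ is $\log\Psi$, which gives (7). □

### A.4. An auxiliary result on algebraic functions

**Lemma A.1.** *Let $\rho_y(v;s)$, $y\in Y$, be nowhere vanishing algebraic holomorphic functions on a product $U\times S$ of complex balls. For every $m$ there are points $s_1,\dots,s_m\in S$ with the following property. Let $y\in Y$, and let $D_1,\dots,D_m$ be linear combinations of partial derivatives in $s$ of positive order. If $\sum_jD_j\log\rho_y(v;s_j)$ is constant in $v$, then so is each summand.*

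**Proof.** Let $k_0\subset\mathbb C$ be a countable algebraically closed field over which every $\rho_y$ satisfies a non-trivial polynomial equation. Choose the $s_j$ so that all their coordinates together are algebraically independent over $k_0$.

Fix $y$. Consider the points of $U$ with coordinates in $k_0$ at which the equation for $\rho_y$ remains non-trivial. They are dense, so it suffices to prove constancy on the line through any two of them. On such a line, $\rho=\rho_y$ is algebraic over $k_0(z,s)$, where $z$ is the coordinate of the line.

Put $L=k_0(z,s,\rho)$. This field contains all derivatives of $\log\rho$ of positive order. The substitution $s=s_j$ is injective on $k_0[z,s]$, and $L$ is algebraic over that ring. So the substitution embeds $L$ in the meromorphic functions of $z$. The $m$ images generate, over $\mathbb C$, the function field of a compact Riemann surface.

Take a point of this surface, lying over $z_0\in\mathbb C\cup\{\infty\}$. Through the $j$-th embedding it induces a valuation of $L$ that is trivial on $k_0(s)$. The $j$-th summand has no pole at this point in either of two cases.

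- Suppose that $z_0$ is transcendental over $k_0(s_j)$. Then the valuation is trivial on $k_0(z,s)$, and hence on $L$.
- Suppose that $z_0\in k_0\cup\{\infty\}$. The valuation comes from an embedding of $L$ in the Puiseux series in $z-z_0$, or in $1/z$, over the algebraic closure of $k_0(s)$. Derivations extend uniquely to algebraic extensions, so the $s$-derivatives act on the coefficients of these series. Hence $\partial\rho/\rho$ and all its $s$-derivatives have non-negative order.

A pole of the $j$-th summand therefore lies over a number that is algebraic over $k_0(s_j)$ but not in $k_0$. By algebraic independence, no number has this property for two values of $j$. So poles of different summands cannot cancel. If the sum is constant, no summand has a pole, and every summand is constant. □

### A.5. Proof of Lemma 4.2

*I. Notation.* We extend all functions holomorphically to $U^r$, where $U$ is a small ball about $e$ in $\mathbb C^Y$. For $v\in U$ and $d\in U^r$ put

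$$\rho(v;d)=\frac{\Psi(v;\theta(d))}{\Psi(e;\theta(d))},\qquad\varphi(v;d)=\langle v,\log\rho(v;d)\rangle,\qquad h(d)=\langle d^+,\log\Psi(e;\theta(d))\rangle.$$

By (1) and Lemma 4.1,

$$\rho(e;d)=e,\qquad\nabla_v\varphi=e+\log\rho,\qquad F(d)=\sum_a\varphi(d^a;d)+h(d)-|d|.\tag{9}$$

A *fiber* is a set $\{d\in U^r:d^+=w\}$. Let $\eta$ be a direction with $\eta^+=0$. By (1), the derivative of $F$ in this direction is $\sum_a\langle\log\rho(d^a;d),\eta^a\rangle$. Comparison with (9) gives

$$\partial_\eta h(d)+\sum_a(\partial_\eta\varphi)(d^a;d)=0,\tag{10}$$

where $\partial_\eta$ acts only on the second argument of $\varphi$.

*II. The additive case.* Suppose that, for each $v$, the function $\rho(v;\cdot)$ is constant on every fiber. By (10), so is $h$. We may then write $\rho(v;w)$, $\varphi(v;w)$ and $h(w)$ with $w=d^+$. Differentiating (9) with respect to one slice and using (1) yields

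$$\log\Psi(e;\theta(d))=\sum_a\nabla_w\varphi(d^a;w)+\nabla h(w).$$

Fix $w$. Each component of the sum on the right is an algebraic function on the fiber, and the identity shows that its exponential is algebraic too. The exponential function is transcendental, so the sum is constant on the fiber.

Moving $d^0$ and $d^1$ in opposite directions now gives $\nabla_w\log\rho(d^0;w)=\nabla_w\log\rho(d^1;w)$. Since $r\geqslant3$, the pair $(d^0,d^1)$ ranges over an open set. Hence $\nabla_w\log\rho(v;w)$ does not depend on $v$, and it vanishes at $v=e$. Thus $\varphi$ is free of $w$, and (9) shows that $F$ is additive in $i$.

From now on we assume that some $\rho(v;\cdot)$ is not constant on the fiber over some $w$.

*III. Reduced equations.* Consider all the functions $\rho_y(v;\cdot)$ on this fiber, where $v\in U$ and $y\in Y$. Let $\kappa$ be the largest dimension spanned by their differentials at a point. They factor through $\theta$, so $1\leqslant\kappa\leqslant2^n$.

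Choose $\kappa$ of them with independent differentials at some point. They define a submersion $s:\Omega\to S$ with connected level sets, where $\Omega$ is open in the fiber and $S\subset\mathbb C^\kappa$ is a ball. By the maximality of $\kappa$, the functions $\rho$ and $\varphi$ depend on $d\in\Omega$ only through $s$. By (10), the same is true of $h$. The function $\rho(v;s)$ is algebraic, because $s$ has algebraic local sections. Equation (10) becomes

$$\nabla h(s)+\sum_a\nabla_s\varphi(d^a;s)=0\qquad\text{for }d\in\Omega\text{ and }s=s(d).\tag{11}$$

Take $s_1,\dots,s_m\in S$ from Lemma A.1. Let $E_0$ be the space of linear functions of $v$. For $j\geqslant1$, let $E_j$ be spanned by the first and second $s$-derivatives of $\varphi(v;s)$ at $s_j$, viewed as functions of $v$. We need two facts.

First, the sum $E=E_0+E_1+\dots+E_m$ is direct. Suppose that $\sum_jD_j\varphi(v;s_j)$ is linear in $v$. Its gradient $\sum_jD_j\log\rho(v;s_j)$ is then constant. By Lemma A.1 each summand is constant, and it vanishes at $v=e$. So every $D_j\varphi(v;s_j)=\langle v,D_j\log\rho(v;s_j)\rangle$ is zero.

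Second, the $\kappa$ first derivatives in $E_j$ are linearly independent. If a directional derivative of $\varphi$ at $s_j$ vanishes for all $v$, then so does that of $\log\rho$. The coordinates of $S$ are among the functions $\rho_y(v;\cdot)$, so the direction is zero.

*IV. Choice of slices.* Call $d$ *rich* if no non-zero function in $E$ vanishes at all its slices. Then every linear functional on $E$ has the form $f\mapsto\sum_at_af(d^a)$ for some $t\in\mathbb C^r$.

Every level set of $s$ in $\Omega$ contains a rich point. Indeed, the level set has codimension $|Y|+\kappa$ in $U^r$. By the implicit function theorem, all but at most $|Y|+\kappa$ slices can be varied freely on it. Generic values of $\dim E$ free slices give a rich point. There are enough free slices, because

$$|Y|+\kappa+\dim E\leqslant2|Y|+\kappa+\tfrac12m\kappa(\kappa+3)\leqslant2^{n+1}+m2^{n-1}(2^n+3)\leqslant m\cdot4^n.$$

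For a rich $d\in\Omega$ with slices $v_a=d^a$, put

$$\mathbb B=\Bigl\{t\in\mathbb C^r:\sum_at_av_a=w\Bigr\},\qquad\Lambda_t(s)=h(s)+\sum_at_a\varphi(v_a;s).$$

We identify $t$ with the array of slices $t_av_a$. Then $\mathbb B$ is an affine space of data, and $d$ corresponds to $t=\mathbf 1$. By (7), $\nabla_s\varphi$ is homogeneous of degree one in $v$. So (11) says that

$$\nabla\Lambda_t(s(t))=0\qquad\text{for }t\in\mathbb B\text{ near }\mathbf 1.\tag{12}$$

By richness and the two facts in Step III, the affine map

$$\mathbb B\to\mathbb C^{m\kappa},\qquad t\mapsto\bigl(\nabla\Lambda_t(s_1),\dots,\nabla\Lambda_t(s_m)\bigr)\tag{13}$$

is surjective.

Suppose that $s(d)=s_j$, and differentiate (12) in $t$. The Hessian of $\Lambda_{\mathbf 1}$ at $s_j$, composed with the derivative of $s(t)$, equals the negative of the linear part of the $j$-th component of (13). That map is onto, so the Hessian is invertible.

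*V. Many critical points for the same data.* For each $j$, choose a rich point $d_{(j)}\in\Omega$ with $s(d_{(j)})=s_j$. From now on $v_a$, $\mathbb B$ and $\Lambda$ refer to $d_{(1)}$.

Define a functional on $E$ by $f\mapsto f(w)$ on $E_0$, and by $f\mapsto\sum_af(d_{(j)}^a)$ on $E_j$. This is possible because the sum is direct. Represent it as $f\mapsto\sum_at_a^*f(v_a)$. Then $t^*\in\mathbb B$. At $s_j$, the function $\Lambda_{t^*}$ has the same gradient and Hessian as $h+\sum_a\varphi(d_{(j)}^a;\cdot)$. By Step IV, all of $s_1,\dots,s_m$ are non-degenerate critical points of $\Lambda_{t^*}$.

*VI. Monodromy.* Let $R(s)$ be the vector of all ratios $\rho_y(v_a;s)/\rho_y(v_0;s)$. Near $t=\mathbf 1$, the components of $R(s(t))$ equal $t_0\Phi_y^a/(t_a\Phi_y^0)$. By Lemma 2.1, it suffices to show that the group of the algebraic germ $t\mapsto R(s(t))$ on $\mathbb B$ involves $S_m$.

The map $R$ is not constant on $S$. Otherwise a first derivative of $\log\rho(v_a;s)$ at $s_1$ would be the same vector for all $a$. The corresponding derivative of $\varphi$ would then agree with a linear function at all the $v_a$. This contradicts richness and Step III.

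For $l\in\{1,m\}$, consider the tuples $(\sigma_1,\dots,\sigma_l)\in S^l$ for which $t\mapsto(\nabla\Lambda_t(\sigma_j))_j$ maps $\mathbb B$ onto $\mathbb C^{l\kappa}$. By (13), they form the complement of a proper analytic subset of $S^l$. Let $Z_l$ consist of the points $(t,\sigma_1,\dots,\sigma_l)$ over such tuples at which all these gradients vanish. It is an affine bundle over a connected base, and hence a connected complex manifold.

Let $\Sigma\subset\mathbb B$ be an algebraic hypersurface outside which all branches of $R(s(t))$ are holomorphic. Obtain $Z_l^\circ$ from $Z_l$ by removing the points at which

- the Hessian of $\Lambda_t$ at some $\sigma_j$ is singular, or
- $t\in\Sigma$, or
- two of the values $R(\sigma_j)$ coincide.

Each condition defines a proper analytic subset. For the first, this is Step V. For the second, note that the projection to $\mathbb B$ is locally biholomorphic wherever the Hessians are invertible. For the third, use that $R$ is not constant. So $Z_l^\circ$ is non-empty and connected, and it projects locally biholomorphically to $\mathbb B\setminus\Sigma$.

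By (12) and Step IV, an open piece of $Z_1^\circ$ lies on the graph of $s(t)$. Since $Z_1^\circ$ is connected, each of its points determines a branch of $R(s(t))$. A point $(t,\sigma_1,\dots,\sigma_m)$ of $Z_m^\circ$ therefore determines $m$ distinct branches at $t$.

Permuting the $\sigma_j$ gives another point of $Z_m^\circ$. A path joining the two points projects to a loop in $\mathbb B\setminus\Sigma$. Continuation along this loop permutes the $m$ branches in the prescribed way. Thus the stabilizer of this set of branches maps onto $S_m$. □
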